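\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Fix}{Fix}

\title{Olivier's Rate Under Random Super Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Olivier's theorem, the Krasnosel'ski\u\i--Mann iterates of a nonexpansive operator with a fixed point in a Hilbert space have displacements of size $o(1/\sqrt n)$ when the relaxation is a constant in $]0,1[$. Random relaxations that exceed $1$ destroy the monotonicity behind this rate. For independent copies of a nonnegative relaxation $\mu$, we show that the rate holds almost surely for every such operator on an infinite-dimensional space if and only if $\EE(\mu(1-\mu))>0$ and $\PP(\mu>u)=O(u^{-4})$. Under the first condition, a moment of order $q\in\,]2,4[$ yields the rate $o(n^{2/q-1})$, whose exponent is optimal in infinite dimension, and a fourth moment makes the iterates follow a deterministic orbit after a time change. We also treat history-dependent relaxations and suitably summable errors, when the relaxations are uniformly bounded and their conditional second moments are at most a fixed fraction of their conditional means.
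\end{abstract}

\noindent\textbf{Keywords.} Krasnosel'ski\u\i--Mann iterations, maximal inequality, Olivier's theorem, proximal point algorithm, random super relaxation.

\section{Introduction}

Olivier's theorem \cite{Oliv27} states that a summable decreasing sequence of nonnegative numbers is $o(1/n)$. It governs the speed of the Krasnosel'ski\u\i--Mann iteration
\begin{equation}\label{e:km}
x_{n+1}=x_n+\mu_n(Tx_n-x_n),
\end{equation}
where $T$ is a nonexpansive operator on a Hilbert space with $\Fix T\neq\varnothing$. Indeed, for a constant relaxation in $]0,1[$, the squared displacements $\|Tx_n-x_n\|^2$ are summable and decreasing, so that $\|Tx_n-x_n\|=o(1/\sqrt n)$ \cite{Davi16}; see also \cite{Brez78}. Combettes and Madariaga obtained the following stochastic form of Olivier's theorem.

\begin{theorem}[{\cite[Theorem~1.4(i)]{Comb26}}]\label{t:0}
Let $(\alpha_n)$, $(\xi_n)$, and $(\varepsilon_n)$ be nonnegative sequences adapted to a filtration $(\FF_n)$, with $\alpha_n>0$, and set $\theta_n=\sum_{k=0}^n\alpha_k$. Suppose that, almost surely, $\theta_n\to+\infty$, $\sum_n\alpha_n\xi_n<+\infty$, $\sum_n\theta_n\varepsilon_n<+\infty$, and $\EE(\xi_{n+1}\mid\FF_n)\le\xi_n+\varepsilon_n$ for every $n$. Then $\xi_{n+1}=o(1/\theta_n)$ a.s.
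\end{theorem}

They deduced that Olivier's rate persists under random relaxations with values in $]0,1[$ \cite[Theorem~3.6]{Comb26}. However, a principal attraction of random relaxations, put forward in \cite{Moco26}, is that they may exceed the deterministic bound. Such \emph{super relaxations} keep the squared displacements summable as long as $\inf_n\EE(\mu_n(1-\mu_n))>0$, but the supermartingale property is lost. For instance, on $\RR$, take $Tx=\max\{x-1,-x\}$ and $x_0=1$, and let $\mu_0$ equal $1/2$ with probability $0.97$ and $3$ otherwise. Then $\EE(\mu_0(1-\mu_0))>0$, while the mean squared displacement rises from $1$ to $1.45$.

One may regard $(\mu_n-\EE\mu_n)(Tx_n-x_n)$ as martingale noise. Last-iterate bounds in expectation under martingale noise are found in \cite{Brav24,Cort26,Tami26}, and \cite{Tami26} covers noise proportional to the displacement. To our knowledge, Olivier's almost sure rate was not known even for bounded super relaxations. We determine exactly which relaxation laws preserve it.

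Throughout, $\HH$ is a separable real Hilbert space and $x_0\in\HH$ is deterministic. Except in Theorem~\ref{t:3} and its proof, $(\mu_n)$ consists of independent copies of a random variable $\mu\ge0$. The number $\EE(\mu(1-\mu))$ is always defined in $[-\infty,1/4]$, and it is positive exactly when $0<\EE\mu^2<\EE\mu<1$. The main theorem is a characterization.

\begin{theorem}\label{t:1}
Consider the following statements:
\begin{enumerate}
\item $\EE(\mu(1-\mu))>0$ and $\sup_{u>0}u^4\,\PP(\mu>u)<+\infty$.
\item For every nonexpansive $T\colon\HH\to\HH$ with $\Fix T\neq\varnothing$ and every $x_0\in\HH$, the iterates \eqref{e:km} satisfy $\|Tx_n-x_n\|=o(1/\sqrt n)$ a.s.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}. If $\HH$ is infinite-dimensional, they are equivalent.
\end{theorem}

The next theorem describes what random relaxations do to an orbit, and gives the rates under heavier tails.

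\begin{theorem}\label{t:2}
Suppose that $\EE(\mu(1-\mu))>0$. Let $T\colon\HH\to\HH$ be nonexpansive with $\Fix T\neq\varnothing$, and let $(x_n)$ be given by \eqref{e:km}. Then the following hold:
\begin{enumerate}
\item Suppose that $\EE\mu^4<+\infty$. Set $\tau=\EE\mu^2/\EE\mu$, $y_0=x_0$, $y_{k+1}=y_k+\tau(Ty_k-y_k)$, and $k_n=\lfloor\tau^{-1}\sum_{j<n}\mu_j\rfloor$. For a constant $C$ depending only on the law of $\mu$,
\begin{equation}\label{e:shadow}
\sup_n\EE\|x_n-y_{k_n}\|^2+\sum_n\EE\big\|(Tx_n-x_n)-(Ty_{k_n}-y_{k_n})\big\|^2\le C\|Tx_0-x_0\|^2.
\end{equation}
\item Suppose that $\EE\mu^4<+\infty$. Then $\EE\sup_{k\ge n}\|Tx_k-x_k\|^2=o(1/n)$.
\item Suppose that $q\in\,]2,4[$ and $\EE\mu^q<+\infty$. Then $\|Tx_n-x_n\|=o(n^{2/q-1})$ a.s.
\item Suppose that $q\in\,]2,4]$, $\sup_{u>0}u^q\PP(\mu>u)=+\infty$, and $\HH$ is infinite-dimensional. Then $T$ and $x_0$ can be chosen so that $\limsup n^{1-2/q}\|Tx_n-x_n\|=+\infty$ with positive probability.
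\end{enumerate}
\end{theorem}

In (i), $k_n/n\to(\EE\mu)^2/\EE\mu^2$ a.s., and this limit is less than $1$ unless $\mu$ is constant. Thus, up to an error which does not accumulate, the random orbit is a slowed-down copy of an ordinary Krasnosel'ski\u\i--Mann orbit. For bounded relaxations, we can also dispense with independence and allow errors.

\begin{theorem}\label{t:3}
Let $T\colon\HH\to\HH$ be nonexpansive with $\Fix T\ne\varnothing$, let $(\FF_n)$ be a filtration, let $M>0$, and let $\chi\in\,]0,1[$. Let $\mu_n\in[0,M]$ and $e_n\in L^2(\Omega;\HH)$ be $\FF_{n+1}$-measurable, and iterate
\[
x_{n+1}=x_n+\mu_n(Tx_n+e_n-x_n).
\]
Set $a_n=\EE(\mu_n\mid\FF_n)$ and $\theta_n=\sum_{k=0}^na_k$. Suppose that, almost surely, $a_n>0$ and $\EE(\mu_n^2\mid\FF_n)\le\chi a_n$ for every $n$, $\theta_n\to+\infty$,
\[
\sum_n\EE(\mu_n\|e_n\|\mid\FF_n)<+\infty,\quad\text{and}\quad
\sum_n\theta_n\EE(\mu_n\|e_n\|^2\mid\FF_n)<+\infty.
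\]
Then $\|Tx_n-x_n\|=o(1/\sqrt{\theta_n})$ a.s.
\end{theorem}

The proofs compare $x_n$ with a continuous trajectory at the random time $\sum_{j<n}\mu_j$. Comparing schemes through their accumulated steps is classical in semigroup theory \cite{Cran71}, and our trajectory solves a nonsmooth analogue of the modified equations of numerical analysis \cite[Chapter~IX]{Hair06}. Restarted noiseless orbits are used in \cite{Cort26,Tami26}. The new point is that, when the trajectory matches the first two moments of $\mu$, the comparison error is paid for by the decrease of its own speed.

The proofs occupy Section~\ref{s:2}. Section~\ref{s:3} gives applications to the proximal point algorithm and the gradient method.

\section{Proofs and special cases}\label{s:2}

\subsection{Preliminary results}

Set $F=\Id-T$. Nonexpansiveness of $T$ means that
\begin{equation}\label{e:coco}
2\scal{x-y}{Fx-Fy}\ge\|Fx-Fy\|^2\qquad(x,y\in\HH),
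\end{equation}
and $F$ is $2$-Lipschitzian. For $\bar x\in\Fix T$ and $s\ge0$, it follows that
\begin{equation}\label{e:fejer}
\|x-sFx-\bar x\|^2\le\|x-\bar x\|^2-s(1-s)\|Fx\|^2.
\end{equation}

Let $\beta\in\,]0,1/2[$ and set $\gamma=1-2\beta$. Since $\beta F$ is a strict contraction, we can define $A=F\circ(\Id-\beta F)^{-1}$ on $\HH$. Then $A(x-\beta Fx)=Fx$ and $Ax=F(x+\beta Ax)$. Hence $\gamma\|Ax\|\le\|Fx\|\le2\|Ax\|$ and, by \eqref{e:coco},
\begin{equation}\label{e:A}
2\scal{x-y}{Ax-Ay}\ge\gamma\|Ax-Ay\|^2.
\end{equation}
In particular, $A$ is Lipschitzian. A \emph{trajectory} is a solution $w\colon[0,+\infty[\,\to\HH$ of $w'=-Aw$. Given one, we set $g=Aw$ and, for $t,s\ge0$,
\begin{align*}
\Delta(t,s)&=\|g(t)\|^2-\|g(t+s)\|^2,&X(t,s)&=(1+s)^3\Delta(t,s),\\
d(t,s)&=g(t+s)-g(t),&r(t,s)&=w(t+s)-w(t)+sg(t)=-\int_0^sd(t,v)\,dv.
\end{align*}
The function $g$ is locally Lipschitzian, and difference quotients in \eqref{e:A} give $(\|g\|^2)'\le-\gamma\|g'\|^2$ a.e. Thus $\Delta(t,s)=\nu[t,t+s]$, where $\nu$ is an atomless measure on $[0,+\infty[$ of mass at most $\|g(0)\|^2$. By Cauchy--Schwarz,
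\begin{equation}\label{e:dr}
\|d(t,s)\|^2\le s\Delta(t,s)/\gamma\quad\text{and}\quad\|r(t,s)\|^2\le s^3\Delta(t,s)/\gamma.
\end{equation}
The identity $Aw=F(w+\beta Aw)$ at time $t+s$ reads
\begin{equation}\label{e:graph}
g(t+s)=F\big(w(t)+(\beta-s)g(t)+r(t,s)+\beta d(t,s)\big).
\end{equation}
Consequently, for $x\in\HH$ and $s\in[0,\beta]$,
\begin{equation}\label{e:lip}
\|Fx-g(t)\|\le2\|x-w(t)-(\beta-s)g(t)\|+3\sqrt{\Delta(t,\beta)/\gamma}.
\end{equation}
All the upper bounds rest on the following comparison.

\begin{lemma}\label{l:key}
Let $x\in\HH$ and $t\ge0$, and set $z=x-w(t)$ and $D=Fx-g(t)$. Let $\mu\ge0$ have finite moments $a=\EE\mu$ and $b=\EE\mu^2$, and suppose that $c=\beta a-b/2\ge0$. Set $\zeta=-\mu D-r(t,\mu)$, so that $z+\zeta=x-\mu Fx-w(t+\mu)$. Then
\begin{equation}\label{e:key}
\EE\|z+\zeta\|^2\le\|z\|^2-\frac{\gamma a}2\|D\|^2-c\big(\|Fx\|^2-\|g(t)\|^2\big)+\frac{17}{\gamma^2}\EE X(t,\mu).
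\end{equation}
\end{lemma}
\begin{proof}
We omit $t$ from the notation and write $g=g(t)$. By \eqref{e:coco} and \eqref{e:graph}, for every $s\ge0$,
\[
2\scal{D-d}{z+(s-\beta)g-r-\beta d}\ge\|D-d\|^2,
\]
with $d$ and $r$ evaluated at $s$. Since $-2\scal dg=\Delta+\|d\|^2$, expanding and discarding nonpositive terms gives
\[
-2\scal{D-d}z\le-\|D\|^2+2(s-\beta)\scal Dg+2\scal D{(1-\beta)d-r}+s(\Delta+\|d\|^2)+2\scal dr.
\]
Integrate over $[0,\mu]$. The left-hand side becomes $2\scal\zeta z$ and the last term becomes $-\|r(\mu)\|^2$. Now add $\|\zeta\|^2=\mu^2\|D\|^2+2\mu\scal D{r(\mu)}+\|r(\mu)\|^2$ and use \eqref{e:dr}. With $X=X(\mu)$, we obtain
\[
\|z+\zeta\|^2-\|z\|^2\le(\mu^2-\mu)\|D\|^2+(\mu^2-2\beta\mu)\scal Dg+4\|D\|\sqrt{(\mu+\mu^2)X/\gamma}+X/\gamma.
\]
The third term is at most $\gamma(\mu+\mu^2)\|D\|^2/4+16X/\gamma^2$. Take expectations and substitute $2\scal Dg=\|Fx\|^2-\|g\|^2-\|D\|^2$. The coefficient of $\|D\|^2$ is then $b-a+c+\gamma(a+b)/4$, which is at most $-\gamma a/2$ because $b\le2\beta a$.
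\end{proof}

Since the lemma comes from a pointwise inequality, it also holds for conditional expectations.

Until the end of Section~\ref{s:t2}, whenever $\kappa=\EE(\mu(1-\mu))>0$, we set $a=\EE\mu$, $b=\EE\mu^2$, and $\beta=b/(2a)$. Thus $c=0$ and $\gamma a=\kappa$. We take $w(0)=x_0$ and set
\[
t_n=\sum_{j<n}\mu_j,\qquad z_n=x_n-w(t_n),\qquad D_n=Fx_n-g(t_n),\qquad X_n=X(t_n,\mu_n).
\]
Further, $\EE_n$ denotes the expectation given $(\mu_j)_{j<n}$.

\begin{lemma}\label{l:ren}
Suppose that $\kappa>0$. Then $\sum_n\EE\|Fx_n\|^2<+\infty$. Moreover, the expected number of indices $n$ such that $t_n$ lies in a given interval of length $s$ is at most $(1+s)/\kappa$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{e:fejer}. For the second, the sum of $\min\{\mu_n,1\}$ over these indices is at most $1+s$, and $\EE\min\{\mu,1\}\ge\kappa$.
\end{proof}

In Olivier's theorem, a maximal inequality can replace monotonicity.

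\begin{lemma}\label{l:oliv}
Let $\alpha\ge1$ and let $(\xi_n)$ be nonnegative random variables with $\sum_nn^{\alpha-1}\EE\xi_n<+\infty$. Suppose that $\PP(\sup_{k\ge n}\xi_k>u)\le C\,\EE\xi_n/u$ for all $n$ and all $u>0$. Then $\xi_n=o(n^{-\alpha})$ a.s.
\end{lemma}
\begin{proof}
Let $\epsilon>0$. Averaging the hypothesis over $2^j\le n<2^{j+1}$ gives
\[
\PP\Big(\sup_{k\ge2^{j+1}}\xi_k>\epsilon2^{-j\alpha}\Big)\le\frac C\epsilon\sum_{2^j\le n<2^{j+1}}n^{\alpha-1}\EE\xi_n.
\]
The Borel--Cantelli lemma applies.
\end{proof}

\subsection{A maximal inequality}

\begin{proposition}\label{p:max}
Suppose that condition \textup{(i)} of Theorem~\ref{t:1} holds and that $\Fix T\ne\varnothing$. For a constant $C$ depending only on the law of $\mu$,
\[
\PP\Big(\sup_n\|Fx_n\|>u\Big)\le C\|Fx_0\|^2/u^2\qquad(u>0).
\]
\end{proposition}
\begin{proof}
All constants depend only on the law of $\mu$. We use a small constant $\epsilon_0\in\,]0,1[$, on which the other constants in Steps 1--5 do not depend. We shall prove the following.

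\smallskip\noindent\emph{Claim.} If $0<\|Ax_0\|\le\epsilon_0$, there is a number $m>0$ such that, with probability at least $1-C_0m$, some index $n\ge1$ satisfies
\[
\max_{k\le n}\|Fx_k\|\le3\quad\text{and}\quad\|Ax_n\|^2\le\|Ax_0\|^2-m/2.
\]

To see that this suffices, set $P_N(x_0)=\PP(\max_{n\le N}\|Fx_n\|>3)$ and $C_1=\max\{2C_0,\epsilon_0^{-2}\}$. We show by induction that $P_N(x_0)\le C_1\|Ax_0\|^2$ for every $x_0$. This is clear if $N=0$, if $Ax_0=0$, or if $\|Ax_0\|>\epsilon_0$. Otherwise, the Markov property at the first index with $\|Ax_n\|^2\le\|Ax_0\|^2-m/2$ yields
\[
P_N(x_0)\le C_0m+C_1\big(\|Ax_0\|^2-m/2\big)\le C_1\|Ax_0\|^2.
\]
This proves the proposition for $u=3$. The general case follows by replacing $T$ with $s^{-1}T(s\,\cdot)$ and $x_0$ with $x_0/s$, where $s=u/3$.

\smallskip\noindent\emph{Step 1: choice of $m$.}
By \eqref{e:A}, the distance from $w(t)$ to a fixed point of $T$ decreases. Hence $\nu\ne0$, as otherwise $g$ would be a nonzero constant. For $j\in\mathbb Z$, set $\ell_j=\inf\{t\ge0:\nu[0,t]\ge2^j\}$. Let $i$ be the smallest integer such that $\ell_i<+\infty$ and $\ell_{i+1}-\ell_i>2^{-5i}$. It exists because the largest $j$ with $\ell_j<+\infty$ has this property, whereas very negative integers do not. Set
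\[
m=2^i\le\|Ax_0\|^2,\qquad\ell=\ell_i,\qquad L=m^{-5}.
\]
Then $\|g(\ell)\|^2=\|Ax_0\|^2-m$. The restriction $\bar\nu$ of $\nu$ to $[0,\ell+L]$ is a sum $\sum_{j\le i}\nu_j$, where $\nu_j$ has mass at most $2^j$ and is carried by an interval of length $2^{-5j}$.

\smallskip\noindent\emph{Step 2: two sums.}
Let $p\in\,]2,3]$, to be fixed in Step 3, and set
\[
\phi_n=\EE_n\min\{X_n,1\}\quad\text{and}\quad\psi_n=\EE_n\min\{X_n^{p/2},1\}.
\]
We show that
\begin{equation}\label{e:sums}
\EE\sum_{t_n\le\ell+L/2}\psi_n\le Cm\quad\text{and}\quad\EE\sum_{t_n\le\ell+L/2}\phi_n\le C\delta,\quad\text{where }\delta=m^{p/(2p-2)}.
\end{equation}
The proof also applies when $(t_n)$ starts from any nonnegative value. Lemma~\ref{l:ren} and the tail condition give, for $t\in\RR$ and $h\ge1$,
\begin{equation}\label{e:over}
\sum_n\PP(t_n\le t,\ t_{n+1}>t+h)\le C\sum_{j\ge0}(h+j)^{-4}\le Ch^{-3}.
\end{equation}
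So the steps which end beyond $\ell+L$ contribute at most $Cm$ to either sum. For the others, note that $[t_n,t_{n+1}]\subset[t,t+\mu_n+2]$ whenever $t_n\in[j,j+1[$ and $t\in[j-1,j[$. By Lemma~\ref{l:ren}, for a nondecreasing $f\ge0$, their contribution to $\sum_n\EE f(X_n)$ is at most
\begin{equation}\label{e:int}
C\,\EE\int_\RR f\big((\mu+2)^3\bar\nu[t,t+\mu+2]\big)dt
\le C\int_1^\infty\!\!\int_\RR f\big(s^3\bar\nu[t,t+s]\big)\,dt\,\frac{ds}{s^5}.
\end{equation}
The last inequality holds because the inner integral increases with $s$ and $\PP(\mu+2\ge s)\le Cs^{-4}$.

First take $f(y)=\min\{y^{p/2},1\}=yk(y)$, where $k(y)=\min\{y^{p/2-1},1/y\}$. By Tonelli's theorem and the substitution $t=u-vs$, the double integral in \eqref{e:int} equals
\[
\int\!\!\int_0^1\!\!\int_1^\infty k\big(s^3\bar\nu[u-vs,u+(1-v)s]\big)\,\frac{ds}s\,dv\,\bar\nu(du).
\]
The argument of $k$ is $s^3$ times a nondecreasing function of $s$. It therefore lies in $[2^j,2^{j+1}[$ on a set of $ds/s$-measure at most $(\ln2)/3$. Summing over $j\in\mathbb Z$ bounds the innermost integral by a constant. As $\bar\nu$ has mass at most $2m$, the first estimate follows.

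Next take $f(y)=\min\{y,1\}\le y^\alpha$, where $\alpha<1$ is defined by $6\alpha-5=p/(2p-2)$. For $s\ge1$, H\"older's inequality gives
\[
\int_\RR\nu_j[t,t+s]^\alpha dt\le(2^{-5j}+s)^{1-\alpha}(2^js)^\alpha\le2s\,2^{j(6\alpha-5)}.
\]
Since $y\mapsto y^\alpha$ is subadditive and $\int_1^\infty s^{3\alpha-4}ds<+\infty$, the second estimate follows.

\smallskip\noindent\emph{Step 3: drift inequalities.}
Set $\tilde\mu_n=\mu_n\one_{\{X_n\le1\}}$, $r_n=r(t_n,\tilde\mu_n)$, and $\zeta_n=-\tilde\mu_nD_n-r_n$. Only values exceeding $\epsilon_0^{-2/3}-1$ are removed. For small $\epsilon_0$, we thus have $\EE_n\tilde\mu_n\ge a/2$, and the coefficient $c$ of Lemma~\ref{l:key} for $\tilde\mu_n$ satisfies
\[
0\le c=\EE_n\big((\mu_n^2/2-\beta\mu_n)\one_{\{X_n>1\}}\big)\le\int_0^\infty\min\{\phi_n,Cu^{-2}\}\,du\le C\sqrt{\phi_n}.
\]
Also, $\|g(t_n)\|^2-\|Fx_n\|^2\le2\|D_n\|$. With $c_1=\kappa/8$, \eqref{e:key} and \eqref{e:dr} therefore yield
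\begin{equation}\label{e:drift2}
\EE_n\|z_n+\zeta_n\|^2\le\|z_n\|^2-c_1\|D_n\|^2+C\phi_n,\qquad
\EE_n\|\zeta_n\|^2\le2\|D_n\|^2+C\phi_n.
\end{equation}
Choose $R\ge6$ such that $144\,\EE(\mu^3\one_{\{\mu>R/6\}})\le c_1/2$. Then fix $p\in\,]2,3]$ such that $(p-1)(1+R)^{p-2}\le1+c_1/4$. The Hessian of $\|\cdot\|^p$ has norm at most $p(p-1)\|\cdot\|^{p-2}$, whence
\[
\|z+\zeta\|^p\le\|z\|^p+\frac p2\|z\|^{p-2}\Big(2\scal z\zeta+\Big(1+\frac{c_1}4\Big)\|\zeta\|^2\Big)+6\|\zeta\|^p\one_{\{\|\zeta\|>R\|z\|\}}.
\]
We estimate the last term at $(z_n,\zeta_n)$, using $\EE_n\|r_n\|^p\le C\psi_n$.
\begin{itemize}
\item Suppose that $\|D_n\|>3\|z_n\|$. Then \eqref{e:lip} with $s=\beta$ gives $\|D_n\|^p\le C\Delta(t_n,\beta)^{p/2}$. This is at most $C\psi_n$, since $b=2\beta a$ forces $\PP(\mu>\beta)>0$. Hence $\EE_n\|\zeta_n\|^p\le C\psi_n$.
\item Suppose that $\|D_n\|\le3\|z_n\|$. Where $\|r_n\|>\mu_n\|D_n\|$, we have $\|\zeta_n\|^p\le8\|r_n\|^p$. Elsewhere $\|\zeta_n\|\le2\mu_n\|D_n\|$, so that $\|\zeta_n\|>R\|z_n\|$ implies $\mu_n>R/6$ and $\|\zeta_n\|^p\le24\mu_n^3\|z_n\|^{p-2}\|D_n\|^2$.
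\end{itemize}
By \eqref{e:drift2} and the choice of $R$, the terms in $\|D_n\|^2$ have a nonpositive sum. Thus
\begin{equation}\label{e:driftp}
\EE_n\|z_n+\zeta_n\|^p\le\|z_n\|^p+C\|z_n\|^{p-2}\phi_n+C\psi_n.
\end{equation}

\smallskip\noindent\emph{Step 4: the iterates stay near the trajectory.}
Let $\sigma$ be the first $n\ge1$ such that $\|z_n\|>1$, $t_n>\ell+L/2$, or $X_{n-1}>1$. Set $Z_n=\sum_{k<\min\{n,\sigma\}}\zeta_k$. Since $z_0=0$, we have $Z_n=z_n$ for $n<\sigma$, and also for $n=\sigma$ unless $X_{\sigma-1}>1$. By \eqref{e:sums}, \eqref{e:drift2}, and optional stopping,
\[
\EE\sum_{n<\sigma}\|D_n\|^2\le C\delta\quad\text{and}\quad\PP\Big(\sup_n\|Z_n\|>\epsilon\Big)\le C\delta/\epsilon^2\qquad(\epsilon>0).
\]
Split the next sum at the first index with $\|Z_n\|>\epsilon$, and apply \eqref{e:sums} conditionally from that index on. This gives
\[
\EE\sum_{n<\sigma}\|z_n\|^{p-2}\phi_n\le C\epsilon^{p-2}\delta+C\delta^2/\epsilon^2.
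\]
For $\epsilon=\delta^{1/p}$, the right-hand side is at most $Cm$. So \eqref{e:driftp} yields $\PP(\sup_n\|Z_n\|>1)\le Cm$. Moreover, $\PP(X_{\sigma-1}>1)\le Cm$ by \eqref{e:sums}. Hence, outside an event of probability at most $Cm$, $\sigma$ is the first index with $t_n>\ell+L/2$, and
\begin{equation}\label{e:good}
\sum_{n<\sigma}\|D_n\|^2\le1/m,\qquad\max_{n<\sigma}\|Fx_n\|\le2+C\epsilon_0\le3.
\end{equation}
Here we used Markov's inequality and \eqref{e:lip}.

\smallskip\noindent\emph{Step 5: an index at which $\|Ax_n\|$ has dropped.}
Fix $B$ with $\pi=\PP(\beta<\mu\le B)>0$. Let $n_0$ be the first index with $t_n\ge\ell$, and set $J=\lceil m^{-4}\rceil$. By \eqref{e:over} and the inequalities of Markov and Chebyshev, the following hold outside an event of probability at most $Cm$: $t_{n_0}\le\ell+L/4$, $t_{n_0+J}-t_{n_0}\le L/4$, and at least $\pi J/2$ indices $n\in[n_0,n_0+J[$ satisfy $\beta<\mu_n\le B$. If the conclusions of Step 4 hold as well, then $n_0+J<\sigma$, and one of these indices satisfies
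\[
\|D_n\|^2+\|D_{n+1}\|^2+\Delta(t_n,\mu_n)\le Cm^3.
\]
Set $f=Fx_n$, $f'=Fx_{n+1}$, and $h=Ax_{n+1}$. These vectors are bounded by \eqref{e:good}. Further, $\|f-f'\|\le Cm^{3/2}$ by \eqref{e:dr}, and $\|f'\|^2\le\|g(\ell)\|^2+Cm^{3/2}$. Applying \eqref{e:A} to the pairs $(x_{n+1},x_n-\beta f)$ and $(x_{n+1},x_{n+1}-\beta f')$ gives
\[
\scal{h-f}f\le0\quad\text{and}\quad\gamma\|h-f'\|^2\le2\beta\scal{h-f'}{f'}.
\]
The first inequality implies $\scal{h-f'}{f'}\le Cm^{3/2}$. With the second, it yields
\[
\|h\|^2=\|f'\|^2+2\scal{h-f'}{f'}+\|h-f'\|^2\le\|Ax_0\|^2-m+Cm^{3/2}.
\]
Since $m\le\epsilon_0^2$, the Claim follows for small $\epsilon_0$.
\end{proof}

\subsection{Counterexamples}

\begin{lemma}\label{l:glue}
Let $\alpha>0$ and $c_0>0$. Suppose that, for every $K>0$, there are a nonexpansive operator on a Euclidean space which fixes $0$ and a point $x_0$ with $\|x_0\|\le2$ such that $\PP(\sup_{n\ge K}n^\alpha\|Fx_n\|\ge K)\ge c_0$. Suppose also that $\HH$ is infinite-dimensional. Then there are a nonexpansive $T\colon\HH\to\HH$ with $T0=0$ and $x_0\in\HH$ such that $\limsup n^\alpha\|Fx_n\|=+\infty$ with probability at least $c_0$.
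\end{lemma}
\begin{proof}
Take the example for $K=4^j$ and rescale it by $2^{-j}$. The direct sum of these examples is nonexpansive, and its initial point has finite norm. With probability at least $c_0$, infinitely many of the corresponding events occur.
\end{proof}

\begin{proposition}\label{p:rot}
If $\EE(\mu(1-\mu))\le0$, the examples required in Lemma~\ref{l:glue} exist for $\alpha=1/2$.
\end{proposition}
\begin{proof}
We use slow rotations, as in the deterministic setting \cite{Gu19}. Set $Y_n=\mu_n^2-\mu_n\ge-1/4$. Let $S>0$ and choose $B$ with $S\,\EE\min\{Y_0,B\}>-1$. For $N\ge S$, let $T$ be multiplication on $\mathbb C$ by a unimodular $\omega$ with $|1-\omega|^2=S/N$, and take $x_0=1$. Then
\[
N|Fx_N|^2=S\prod_{n<N}(1+SY_n/N)\ge S\prod_{n<N}\big(1+S\min\{Y_n,B\}/N\big).
\]
By the law of large numbers, this exceeds $S/3$ with probability tending to $1$ as $N\to+\infty$. Finally, $S$ is arbitrary.
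\end{proof}

In the next example, the orbit circles along the boundary of a cone. A long step follows the tangent and leaves the cone by a distance proportional to $\mu_n^2$.

\begin{proposition}\label{p:cone}
Suppose that $\kappa>0$, $q\in\,]2,4]$, and $\sup_{u>0}u^q\PP(\mu>u)=+\infty$. Then the examples required in Lemma~\ref{l:glue} exist for $\alpha=1-2/q$.
\end{proposition}
\begin{proof}
Let $u$ be large, set $N=\lceil1/\PP(\mu>u)\rceil$, and set $s=\delta/N$, where $\delta>0$ will depend only on the law of $\mu$. Take $\omega\in\mathbb C$ with $|\omega|=1$ and $|1-\omega|^2=s$. On $\mathbb C\times\RR$, let $P$ be the projector onto the cone $\{(v,h):|v|\le h\}$, set $R(v,h)=(\omega v,h)$, and define
\[
T(v,h)=RP(v,h-s),\qquad x_0=(1,1+s).
\]
Then $T$ is nonexpansive and $T0=0$. Write $x_n=(v_n,h_n)$, $\rho_n=|v_n|$, $U_n=(\rho_n-h_n+s)/s$, and $\epsilon_n=sU_n^+/2$. If $\epsilon_n\le\rho_n$, the point $P(v_n,h_n-s)$ has radius $\rho_n-\epsilon_n$ and height $h_n-s+\epsilon_n$. In that case $\|Fx_n\|\ge|\epsilon_n-s|$,
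\[
h_{n+1}=h_n+\mu_n(\epsilon_n-s),\quad\text{and}\quad
\rho_{n+1}^2=(\rho_n-\mu_n\epsilon_n)^2+s\mu_n(\mu_n-1)\rho_n(\rho_n-\epsilon_n).
\]
Set $\Sigma_n=s\sum_{k\le n}(\mu_kU_k^++\mu_k+\mu_k^2)$ and let $\delta_0$ be a small absolute constant. As long as $\Sigma_n\le\delta_0$, induction shows that $|\rho_{n+1}-1|$, $|h_{n+1}-1-s|$, and $\epsilon_{n+1}$ are at most $\Sigma_n$, and that
\[
\rho_{n+1}=\rho_n-\mu_n\epsilon_n+\vartheta_ns\mu_n(\mu_n-1),\quad\text{where}\quad
\vartheta_n=\frac{\rho_n(\rho_n-\epsilon_n)}{\rho_{n+1}+\rho_n-\mu_n\epsilon_n}\in\Big[\frac13,\frac23\Big].
\]
Therefore $U_0=0$ and
\begin{equation}\label{e:U}
U_{n+1}=U_n-\mu_nU_n^++\vartheta_n\mu_n^2+(1-\vartheta_n)\mu_n.
\end{equation}
From the first index with $\Sigma_n>\delta_0$ on, redefine $(U_n)$, and with it $(\Sigma_n)$, by \eqref{e:U} with $\vartheta_n=1/2$.

Set $\varrho=\EE|1-\mu|\le\sqrt{1-2a+b}<1$. We always have $\EE_n|U_{n+1}|\le|U_n|-(1-\varrho)U_n^++2$. If $U_n<0$, we also have
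\[
\EE_n|U_{n+1}|\le|U_n|-a/3+2\EE_n(\mu_n+\mu_n^2-|U_n|)^+.
\]
So, for a constant $B$ depending only on the law, $\EE_n|U_{n+1}|\le|U_n|-a/4+3\cdot\one_{\{|U_n|\le B\}}$. Summing these inequalities yields
\begin{equation}\label{e:occ}
\sum_{n<N}\PP(|U_n|\le B)\ge\frac{aN}{12}\quad\text{and}\quad\sum_{n<N}\EE U_n^+\le\frac{2N}{1-\varrho}.
\end{equation}
Let $Q$ count the indices $n<N$ such that $n+1\ge aN/24$, $|U_n|\le B$, and $\mu_n>u$. Then $\EE Q\ge a/24$. Also, $\EE Q^2\le6$ because $Q$ is dominated by a binomial variable of mean at most $2$. Hence $\PP(Q\ge1)\ge2c_0$, where $c_0=(a/24)^2/12$. By \eqref{e:occ}, $\EE\Sigma_{N-1}\le C\delta$, so we can fix $\delta$ such that $\PP(\Sigma_{N-1}>\delta_0)\le c_0$.

With probability at least $c_0$, we thus have $\Sigma_{N-1}\le\delta_0$ and an index $n$ counted by $Q$. For large $u$, it satisfies $U_{n+1}\ge\mu_n^2/3-B(1+\mu_n)\ge u^2/4$, whence $\|Fx_{n+1}\|\ge su^2/9$. Consequently,
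\[
(n+1)^{1-2/q}\|Fx_{n+1}\|\ge C^{-1}\big(u^q\PP(\mu>u)\big)^{2/q}.
\]
The right-hand side is unbounded as $u\to+\infty$, and $N\to+\infty$ as well.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

\begin{proof}
Suppose that (i) holds. By Lemma~\ref{l:ren}, Proposition~\ref{p:max}, and the Markov property, Lemma~\ref{l:oliv} applies to $\xi_n=\|Fx_n\|^2$ with $\alpha=1$. This gives (ii). Now suppose that (i) fails and that $\HH$ is infinite-dimensional. Then either Proposition~\ref{p:rot} or Proposition~\ref{p:cone} with $q=4$ applies, and Lemma~\ref{l:glue} shows that (ii) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{t:2}}\label{s:t2}

\begin{proof}
By Lemma~\ref{l:ren}, for $s\ge0$,
\[
\sum_n\EE\Delta(t_n,s)=\int\sum_n\PP(u-s\le t_n\le u)\,\nu(du)\le\frac{1+s}\kappa\|Ax_0\|^2.
\]
Since $\mu_n$ is independent of $t_n$, we get $\sum_n\EE X_n\le\kappa^{-1}\EE(1+\mu)^4\|Ax_0\|^2$. Summing \eqref{e:key} with $c=0$ yields
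\begin{equation}\label{e:flow}
\sup_n\EE\|z_n\|^2+\sum_n\EE\|D_n\|^2\le C\,\EE(1+\mu)^4\|Fx_0\|^2.
\end{equation}
As $\|Fx_n\|\le\|g(0)\|+\|D_n\|$, this implies
\begin{equation}\label{e:strong}
\EE\sup_n\|Fx_n\|^2\le C\,\EE(1+\mu)^4\|Fx_0\|^2.
\end{equation}
Because $\gamma\ge\kappa$, these two constants depend only on a positive lower bound for $\kappa$.

(i): The constant relaxation $\tau$ has the same parameter $\beta=\tau/2$, hence the same trajectory. So \eqref{e:flow} also gives
\[
\sup_k\|y_k-w(k\tau)\|^2+\sum_k\|Fy_k-g(k\tau)\|^2\le C\|Fx_0\|^2.
\]
Moreover, $\|w(t_n)-w(k_n\tau)\|\le\|g(0)\|$ and $\|g(t_n)-g(k_n\tau)\|^2\le\Delta(k_n\tau,\tau)/\gamma$, while $\sum_k\Delta(k\tau,\tau)\le\|g(0)\|^2$. By Lemma~\ref{l:ren}, $(k_n)$ takes each value at most $2/\kappa$ times on average. Combining these bounds with \eqref{e:flow} proves \eqref{e:shadow}.

(ii): By \eqref{e:strong}, the Markov property, and Lemma~\ref{l:ren}, the decreasing sequence $(\EE\sup_{k\ge n}\|Fx_k\|^2)_n$ is summable. Apply Olivier's theorem.

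(iii): Choose $n_j\in[2^j,2^{j+1}[$ minimizing $\EE\|Fx_n\|^2$, so that $\sum_j2^j\EE\|Fx_{n_j}\|^2<+\infty$. Set $N_j=2^{j+2}$. Let $(x^j_n)_{n\ge n_j}$ start from $x_{n_j}$ and use the relaxations $\mu_n\one_{\{\mu_n^q\le N_j\}}$. This truncation does not decrease $\kappa$, and it leaves a fourth moment of at most $N_j^{4/q-1}\EE\mu^q$. By \eqref{e:strong},
\[
\sum_jN_j^{2-4/q}\,\EE\sup_{n\ge n_j}\|Fx_n^j\|^2\le C\sum_jN_j\EE\|Fx_{n_j}\|^2<+\infty.
\]
Hence $N_j^{1-2/q}\sup_{n\ge n_j}\|Fx_n^j\|\to0$ a.s. On the other hand, $\sum_jN_j\PP(\mu^q>N_j)<+\infty$. Thus, almost surely, $x_n^j=x_n$ for $n_j\le n\le N_j$ when $j$ is large.

(iv): Combine Proposition~\ref{p:cone} and Lemma~\ref{l:glue}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:3}}

\begin{proof}
We construct an almost supermartingale which is comparable to $\|Fx_n\|^2$. Fix $\beta=(1+\chi)/4$. Here $\EE_n=\EE(\cdot\mid\FF_n)$, and constants depend only on $M$ and $\chi$. For $v\in\HH$, let $w$ be the trajectory starting at $v$, and set
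\[
\Lambda(v)=\int_0^\infty\exp(-s)\Delta(0,s)\,ds,\qquad\Phi(v)=\|Av\|^2-\Lambda(v)/2.
\]
Then $\Phi(v)\ge\|Av\|^2/2$ and $\Delta(0,s)\le\exp(s)\Lambda(v)$. The function $t\mapsto\|g(t)\|^2-\Lambda(w(t))$ has derivative $-\Lambda(w(t))\le0$. Hence $\Lambda(w(t))\ge\Lambda(v)-\Delta(0,t)$ and
\[
2\big(\Phi(v)-\Phi(w(s))\big)=\Delta(0,s)+\int_0^s\Lambda(w(t))\,dt.
\]
It follows that
\begin{equation}\label{e:pay}
X(0,s)+s\Lambda(v)\le C\big(\Phi(v)-\Phi(w(s))\big)\qquad(0\le s\le M).
\end{equation}
Set $V(x,v)=\Phi(v)+K\|x-v\|^2$, where $K>0$ is a small constant.

\smallskip\noindent\emph{Step 1: following a trajectory.}
Let $v$ be $\FF_n$-measurable and let $w$ start at $v$. We show that, on the event $V(x_n,v)\le\|Fx_n\|^2$,
\begin{equation}\label{e:follow}
\EE_nV(x_{n+1},w(\mu_n))\le V(x_n,v)+C\,\EE_n(\mu_n\|e_n\|^2).
\end{equation}
Use Lemma~\ref{l:key} with $x=x_n$ and $t=0$. Then $(1-\chi)a_n/4\le c\le a_n$ and $\|Fx_n\|^2-\|g(0)\|^2\ge K\|z\|^2-\Lambda(v)/2$. For $\eta\in\,]0,1]$,
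\[
\|z+\zeta+\mu_ne_n\|^2\le\|z+\zeta\|^2+3\eta\mu_n\Big(\|z\|^2+M^2\|D\|^2+\frac{X(0,\mu_n)}\gamma\Big)+\Big(M+\frac1\eta\Big)\mu_n\|e_n\|^2.
\]
Choose $\eta$ with $12\eta\le(1-\chi)K$ and $6M^2\eta\le\gamma$. Then \eqref{e:key} and \eqref{e:pay} give
\[
\EE_n\|x_{n+1}-w(\mu_n)\|^2\le\|z\|^2+C_1\EE_n\big(\Phi(v)-\Phi(w(\mu_n))\big)+(M+1/\eta)\EE_n(\mu_n\|e_n\|^2),
\]
where $C_1$ does not depend on $K$. So \eqref{e:follow} holds if $KC_1\le1$.

\smallskip\noindent\emph{Step 2: starting a trajectory.}
Given an index $k$, set $f=Fx_k$ and let $w$ start at $v=x_k-\beta f$, so that $g(0)=f$. For $n\ge k$, set
\[
s_n=\sum_{j=k}^{n-1}\mu_j,\qquad W_n=\sum_{j=k}^{n-1}\mu_j\|e_j\|^2,\qquad u_n=x_n-x_k+s_nf.
\]
Then $u_{n+1}=u_n-\mu_n(Fx_n-f)+\mu_ne_n$. While $s_n<\beta$, \eqref{e:lip} gives $\|Fx_n-f\|\le2\|u_n\|+C\sqrt{\Lambda(v)}$. Let $l$ be the first index with $s_l\ge\beta$. The inequalities of Gronwall and Cauchy--Schwarz yield $\|u_n\|^2\le C(\Lambda(v)+W_n)$ for $n\le l$. In particular,
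\begin{equation}\label{e:warm}
\|Fx_n\|^2\le C(\|f\|^2+W_n)\qquad(k\le n<l).
\end{equation}
Further, $x_l-w(s_l-\beta)=u_l-r(0,s_l-\beta)$ has squared norm at most $C_2(\Lambda(v)+W_l)$, where $C_2$ does not depend on $K$. Also, $\Phi(w(s_l-\beta))\le\|f\|^2-\Lambda(v)/2$. Taking $K=\min\{1/C_1,1/(2C_2)\}$, we obtain
\begin{equation}\label{e:hand}
V(x_l,w(s_l-\beta))\le\|f\|^2+W_l.
\end{equation}

\smallskip\noindent\emph{Step 3: the almost supermartingale.}
Call $0$ a restart and set $\xi_0=\|Fx_0\|^2$. For $n\ge1$, let $k<n$ be the latest restart and, in the notation of Step 2, set
\[
\xi_n'=\begin{cases}\|Fx_k\|^2+W_n,&\text{if }s_n<\beta;\\ V(x_n,w(s_n-\beta)),&\text{otherwise,}\end{cases}
\qquad\xi_n=\min\{\xi_n',\|Fx_n\|^2\}.
\]
Call $n$ a restart if $\xi_n'>\|Fx_n\|^2$. The sequence $(\xi_n)$ is adapted, and \eqref{e:lip} and \eqref{e:warm} give
\begin{equation}\label{e:equiv}
\xi_n\le\|Fx_n\|^2\le C\xi_n.
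\end{equation}
Now let $k\le n$ be the latest restart. If $s_n<\beta$, then $\xi_{n+1}\le\xi_n+\mu_n\|e_n\|^2$ by definition or by \eqref{e:hand}. Otherwise \eqref{e:follow} applies with $v=w(s_n-\beta)$. In both cases,
\[
\EE_n\xi_{n+1}\le\xi_n+C\,\EE_n(\mu_n\|e_n\|^2).
\]
Finally, let $\bar x\in\Fix T$ and set $\delta_n=(1+2M)\EE_n(\mu_n\|e_n\|)$. By \eqref{e:fejer},
\[
\EE_n\|x_{n+1}-\bar x\|^2+(1-\chi)a_n\|Fx_n\|^2\le(1+\delta_n)\|x_n-\bar x\|^2+\delta_n+M\EE_n(\mu_n\|e_n\|^2).
\]
The perturbations on the right are a.s.\ summable, so the Robbins--Siegmund theorem \cite{Robb71} gives $\sum_na_n\|Fx_n\|^2<+\infty$ a.s. Theorem~\ref{t:0} and \eqref{e:equiv} yield $\|Fx_{n+1}\|^2=o(1/\theta_n)$ a.s. This suffices, since $a_n\le\chi$ implies $\theta_{n+1}/\theta_n\to1$.
\end{proof}

\subsection{Special cases}

\begin{remark}
If $\mu$ is bounded, the tail condition in Theorem~\ref{t:1} is automatic. If $T$ is affine, it is not needed. Indeed, \eqref{e:fejer} for the linear part of $T$ shows that $(\|Fx_n\|^2)$ is a supermartingale when $\kappa>0$, and Theorem~\ref{t:0} applies. The exponent $4$ is therefore a nonlinear phenomenon.
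\end{remark}

\begin{remark}
When $\mu_n$ is independent of the past and of $e_n$, and $\mu_n\le\chi<1$, Theorem~\ref{t:3} recovers the conclusion of \cite[Theorem~3.6]{Comb26}. It does not cover relaxations that tend to $1$, which that result allows.
\end{remark}

\section{Application to stochastic iterative methods}\label{s:3}

\subsection{Proximal point algorithm with super relaxations}

The resolvent of a maximally monotone operator $B$ on $\HH$ is $J_B=(\Id+B)^{-1}$. Deterministic relaxations of it are classically confined to $]0,2[$.

\begin{corollary}
Let $(\lambda_n)$ be independent copies of $\lambda\ge0$, with $\EE(\lambda(2-\lambda))>0$ and $\PP(\lambda>u)=O(u^{-4})$. Let $B$ be maximally monotone with a zero, and iterate $x_{n+1}=x_n+\lambda_n(J_Bx_n-x_n)$. Then $\|x_n-J_Bx_n\|=o(1/\sqrt n)$ a.s. If $\HH$ is infinite-dimensional, both conditions on $\lambda$ are necessary for this to hold for all such $B$ and all $x_0$.
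\end{corollary}
\begin{proof}
The map $B\mapsto T=2J_B-\Id$ is a bijection from the maximally monotone operators onto the nonexpansive operators on $\HH$, and $\Fix T$ is the set of zeros of $B$ \cite[Chapter~23]{Livre1}. Apply Theorem~\ref{t:1} with $\mu_n=\lambda_n/2$.
\end{proof}

\subsection{Gradient method with random long steps}

Random steps exceeding the classical bound were used in \cite{Alts24} to accelerate the minimization of separable strongly convex functions. The next result concerns arbitrary smooth convex functions, under a moment condition on the steps.

\begin{corollary}
Let $f\colon\HH\to\RR$ be convex, with an $L$-Lipschitzian gradient and a minimizer. Let $(\lambda_n)$ be independent copies of $\lambda\ge0$, with $\EE(\lambda(2-L\lambda))>0$ and $\PP(\lambda>u)=O(u^{-4})$. Iterate $x_{n+1}=x_n-\lambda_n\nabla f(x_n)$. Then $\|\nabla f(x_n)\|=o(1/n)$ a.s.
\end{corollary}
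\begin{proof}
The operator $F=(2/L)\nabla f$ satisfies \eqref{e:coco} \cite[Corollary~18.17]{Livre1}, and $\mu_n=L\lambda_n/2$ satisfies condition (i) of Theorem~\ref{t:1}. Let $\bar x$ be a minimizer and set $G_n=\EE f(x_n)-f(\bar x)$. By \eqref{e:coco} and convexity,
\[
\EE\|x_n-\bar x\|^2-\EE\|x_{n+1}-\bar x\|^2\ge2\kappa\,\EE\scal{Fx_n}{x_n-\bar x}\ge4\kappa G_n/L.
\]
Hence $\sum_nG_n<+\infty$. The descent lemma gives $G_n-G_{n+1}\ge(\kappa L/2)\EE\|Fx_n\|^2$, so that $\sum_nn\EE\|Fx_n\|^2<+\infty$. The conclusion follows from Proposition~\ref{p:max} and Lemma~\ref{l:oliv} with $\alpha=2$.
\end{proof}

\end{document}
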